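# Entropy Criteria for the $L^1$ Consistency of Mode-Dispersion Kernel Estimators of Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For classical kernel estimators, weak, strong, complete and exponential $L^1$ consistency are equivalent and do not depend on the density $f$. We determine what remains of this theorem of Devroye for nonrandom univariate associated kernels that are unimodal with mode at the target, under pointwise conditions on their concentration and $L^2$ norm. On a bounded support, all these estimators are weakly, or strongly, consistent if and only if $f$ has finite entropy. They are all completely consistent if and only if $\int f(\log^+f)^2<\infty$, and all exponentially consistent if and only if $f\in L^p$ for some $p>1$. Local versions hold on unbounded intervals. When the entropy is locally infinite, division by the total mass can drive the error to its maximal value 2, whereas a truncation gives exponential consistency for every density. We then let the data select the kernel at each point, between two scales $a_n\le b_n$ with $b_n\to0$ and $na_n\to\infty$. Up to constant factors and a vanishing term, the worst global error is an explicit entropy gap. This yields a necessary and sufficient condition for three lognormal kernel estimators to be consistent uniformly over local bandwidths.

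**AMS Subject Classification:** 62G07; 62G20; 42B25.

**Keywords:** Associated kernel, Complete convergence, Entropy, Local bandwidth, Lognormal kernel, Maximal function.

## 1 Introduction

Consider independent observations $X,X_1,X_2,\ldots$ with common law $\mu$ and unknown density $f$ on an interval $\mathbb T\subseteq\mathbb R$. Neither continuity nor boundedness of $f$ is assumed. We study the $L^1$ error of

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{n,x}(X_i),\qquad x\in\mathbb T,\tag{1.1}$$

where each $K_{n,x}$ is a probability density on $\mathbb T$. For a continuous associated kernel $K_{x,h}$, such as Chen's beta and gamma kernels ([3], [4]), one takes $K_{n,x}=K_{x,h_n}$, or $K_{x,h_n(x)}$ if the bandwidth is local. Consistency has been proved for particular kernels in [1] and [2], and normalized estimators are studied under regularity assumptions in [9].

The model for a general theory is Devroye's theorem [5]. Say that $\xi_n\to0$ *completely* if $\sum_n\mathbb P(|\xi_n|>\varepsilon)<\infty$ for all $\varepsilon>0$. Say that $\xi_n\to0$ *exponentially* if, for all $\varepsilon>0$, there is $\gamma>0$ such that $\mathbb P(|\xi_n|>\varepsilon)\le e^{-\gamma n}$ for large $n$. For a convolution estimator whose kernel is a probability density, Devroye showed that the following are equivalent: the $L^1$ error tends to 0 in probability for one density; it tends to 0 exponentially for all densities; $h_n\to0$ and $nh_n\to\infty$.

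Kokonendji and Libengué Dobélé-Kpoka [15] set out to obtain consistency results for all associated kernels at once. Their $L^1$ argument follows Devroye's and takes the mass $\int_{\mathbb T}K_{n,x}(u)\,dx$ to be close to 1 for every $u$. This does not follow from the definition, because $K_{n,x}(u)$ is a density in $u$ and not in $x$. For the same reason, Glick's theorem [11], which turns pointwise consistency of a genuine density estimate into $L^1$ consistency, does not apply. We show that the mass is the only obstacle, and we find exactly the densities for which the obstacle can occur.

Our assumptions are as follows. If $\mathcal Z_{n,x}$ has density $K_{n,x}$, we require that

$$\mathcal Z_{n,x}\xrightarrow{\mathbb P}x\quad\text{and}\quad\|K_{n,x}\|_2^2=o(n)\qquad\text{for almost every }x\in\mathbb T.\tag{1.2}$$

No uniformity in $x$ is imposed. The first condition follows from the moment conditions that define an associated kernel, and the second is the pointwise variance condition of [15, Theorem 2.2]. We also require that, for a constant $\kappa\ge1$,

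$$K_{n,x}\le U_{n,x},\qquad\int_{\mathbb R}U_{n,x}\le\kappa,\tag{1.3}$$

where $U_{n,x}$ is nondecreasing on $(-\infty,x]$ and nonincreasing on $[x,\infty)$. Functions on $\mathbb T$ are extended by zero, and $K$ and $U$ are measurable in $(x,u)$. The mode-dispersion method [16] places the mode of a unimodal density at $x$, so its kernels satisfy (1.3) with $U=K$ and $\kappa=1$, whatever the type and the bandwidth. Majorants of this form are classical in the theory of singular integrals [19, Chapter X]. A nonrandom sequence satisfying (1.2) and (1.3) is called *admissible*.

Our first main result (Theorem 2.5) is that, on a bounded support, the class of admissible estimators obeys the same laws of large numbers as the sample mean of $\log^+f(X_i)$. Devroye's equivalence thus splits into three levels: a first moment, a second moment and an exponential moment of $\log^+f(X)$. The appearance of the entropy goes back to Stein's theorem [20] on the integrability of the maximal function. That theorem controls $\mathbb E\widehat f_n$. The stronger modes of convergence rest on an exponential comparison of the random error with the log-likelihood (Proposition 2.4).

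Our second main result (Theorem 2.9) concerns the local, data-driven choice of kernel and bandwidth, which is the subject of observations [C] and [D] in [15]. For classical kernels, Devroye and Penrod [7] treat the $L^1$ error under a data-driven global bandwidth. Einmahl and Mason [8] obtain sup-norm results, uniform in the bandwidth, for bounded densities. Devroye and Lugosi [6] show that local bandwidths cannot be tuned optimally for all densities. Here we give a necessary and sufficient condition, for an arbitrary density, for $L^1$ consistency uniformly over all local choices between two scales $a_n\le b_n$, where $b_n\to0$ and $na_n\to\infty$.

Section 2 contains these results, their proofs and some remarks on the assumptions. Section 3 applies them to three lognormal kernel estimators on $(0,\infty)$.

## 2 Results and remarks

For a measurable set $E\subseteq\mathbb T$, with Lebesgue measure $|E|$, put

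$$J_n(E)=\int_E|\widehat f_n-f|,\qquad\Lambda_{n,E}(u)=\int_EK_{n,x}(u)\,dx,\qquad\Gamma_n=\int_{\mathbb T}\widehat f_n,\qquad c=\frac1{6\kappa}.$$

For a measure $\nu$, let $M\nu(x)=\sup\nu(I)/|I|$, the supremum being over bounded intervals $I\ni x$ of positive length. We write $Mg$ when $\nu$ has density $g$. The Hardy–Littlewood inequality states that $|\{M\nu>t\}|\le2\nu(\mathbb R)/t$. Hence the sets

$$E_\lambda=\{x\in\mathbb T:\ |x|\le\lambda,\ Mf(x)\le\lambda\}$$

increase to $\mathbb T$, up to a null set, as $\lambda\to\infty$.

Under (1.3), the level set $I(x,t)=\{U_{n,x}>t\}$ is empty or an interval containing $x$, and $\int_0^\infty|I(x,t)|\,dt\le\kappa$. Consequently, for $g\ge0$,

$$\int K_{n,x}\,g\le\kappa Mg(x)\qquad\text{and}\qquad K_{n,x}(u)\le\frac\kappa{|u-x|}.\tag{2.1}$$

We begin with an inequality of John–Nirenberg type (cf. [14]). It shows that the mass function, although possibly unbounded, is exponentially integrable.

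**Proposition 2.1.** *Assume (1.3). If $|E|<\infty$, $g\ge0$ and $Mg\le\lambda$ on $E$, then*

$$\int\left(e^{c\Lambda_{n,E}}-1\right)g\le\frac{\lambda|E|}3.$$

*Proof.* Write $I_k=I(x_k,t_k)$, with $(x_k,t_k)\in E\times(0,\infty)$. Since $\Lambda_{n,E}\le\int_E\int_0^\infty\mathbf 1_{I(x,t)}\,dt\,dx$, symmetry gives, for every integer $m\ge1$,

$$\int\Lambda_{n,E}^m\,g\le m!\int_{|I_1|\ge\cdots\ge|I_m|}\left(\int_{I_1\cap\cdots\cap I_m}g\right)\prod_{k=1}^mdt_k\,dx_k.$$

The inner integral is at most $\lambda|I_m|$. It vanishes unless each $I_k$ meets $I_{k-1}$. In that case $x_k$ lies in the closed interval $3I_{k-1}$ with the same centre as $I_{k-1}$ and three times its length. Now

$$\int_{E\cap3I_{k-1}}\int_0^\infty|I_k|\,dt_k\,dx_k\le3\kappa|I_{k-1}|.$$

Integrating successively for $k=m,\ldots,2$, and finally for $k=1$, we obtain

$$\int\Lambda_{n,E}^m\,g\le m!\,(3\kappa)^m\lambda|E|/3.$$

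Multiply by $c^m/m!$ and sum over $m\ge1$. ■

We deduce that the exponential convergence of Devroye's theorem always holds on the sets $E_\lambda$.

**Proposition 2.2.** *For every density $f$ and every admissible sequence, $\mathbb E|\widehat f_n(x)-f(x)|\to0$ for almost every $x\in\mathbb T$. Moreover, $J_n(E_\lambda)\to0$ exponentially for each $\lambda>0$.*

*Proof.* Let $x$ be a Lebesgue point of $f$ at which (1.2) holds, and put $g_\delta=|f-f(x)|\mathbf 1_{[x-\delta,x+\delta]}$. For $\delta,s>0$, (2.1) yields

$$\int K_{n,x}|f-f(x)|\le\kappa Mg_\delta(x)+\{f(x)+s\}\,\mathbb P(|\mathcal Z_{n,x}-x|>\delta)+\frac\kappa\delta\int(f-s)_+.\tag{2.2}$$

Letting $n\to\infty$, then $s\to\infty$, then $\delta\to0$, we see that the left side tends to 0. In particular, the bias tends to 0.

For $\eta>0$, put $K''=K_{n,x}\mathbf 1_{\{K_{n,x}>\eta n\}}$. Then

$$\int K''f\le\frac{f(x)\|K_{n,x}\|_2^2}{\eta n}+\int K_{n,x}|f-f(x)|\to0.$$

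Bounding the contribution of $K_{n,x}-K''$ by its standard deviation gives

$$\mathbb E|\widehat f_n(x)-\mathbb E\widehat f_n(x)|\le\left(\eta\int K_{n,x}f\right)^{1/2}+2\int K''f.$$

As $\eta$ is arbitrary, the first claim follows. Almost everywhere on $E_\lambda$ we have $\mathbb E|\widehat f_n-f|\le(\kappa+1)\lambda$. Thus $\mathbb EJ_n(E_\lambda)\to0$ by dominated convergence.

For the deviations we use Yurinskii's martingale method [21]. Write $\Lambda=\Lambda_{n,E_\lambda}$, and let $d_1,\ldots,d_n$ be the Doob martingale differences of $nJ_n(E_\lambda)$. The triangle inequality gives $|d_i|\le\Lambda(X_i)+\mathbb E\Lambda(X)$. By Proposition 2.1 with $g=f$ and Jensen's inequality,

$$\mathbb E\left(e^{c|d_i|}\mid X_1,\ldots,X_{i-1}\right)\le A:=(1+\lambda|E_\lambda|/3)^2.$$

Expanding the exponential, we get $\mathbb E(e^{sd_i}\mid X_1,\ldots,X_{i-1})\le1+As^2/c^2$ for $0<s\le c$. Therefore

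$$\mathbb P\{J_n(E_\lambda)-\mathbb EJ_n(E_\lambda)>\varepsilon\}\le\exp\{-n(s\varepsilon-As^2/c^2)\},$$

and it suffices to take $s$ small. ■

The next result identifies the global error with the excess of mass, and shows how to remove that excess. Fix a density $q$ that is positive on $\mathbb T$, and define

$$\widetilde f_n=\begin{cases}\min(\widehat f_n,\,t_nq)&\text{if }1<\Gamma_n\le\infty,\\ \widehat f_n+(1-\Gamma_n)q&\text{if }\Gamma_n\le1,\end{cases}$$

where $t_n$ is the least $t$ such that $\int\min(\widehat f_n,tq)=1$. Then $\widetilde f_n$ is a density. Other corrections of improper estimators are discussed in [10].

**Theorem 2.3.** *For every interval $\mathbb T$, every density $f$ on $\mathbb T$ and every admissible sequence:*

*(i) $\|\widehat f_n-f\|_1=\Gamma_n-1+\xi_n$, where $\xi_n\to0$ exponentially;*

*(ii) $\|\widetilde f_n-f\|_1\to0$ exponentially.*

*Proof.* The identity in (i) holds with $\xi_n=2\int(f-\widehat f_n)_+$, and $\xi_n\le2J_n(E_\lambda)+2\mu(\mathbb T\setminus E_\lambda)$. Take $\lambda$ large and apply Proposition 2.2.

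For (ii), let $0<\varepsilon<1$. Choose $t$ with $\int(f-tq)_+=\varepsilon$, and then $\lambda$ with $t\int_{\mathbb T\setminus E_\lambda}q\le\varepsilon/2$. If $\Gamma_n\le1$, or if $\Gamma_n>1$ and $t_n\ge t$, then

$$\|\widetilde f_n-f\|_1=2\int(f-\widetilde f_n)_+\le\xi_n+2\varepsilon.$$

In the remaining case,

$$1\le\int\min(\widehat f_n,tq)\le\int\min(f,tq)+J_n(E_\lambda)+\frac\varepsilon2=1-\frac\varepsilon2+J_n(E_\lambda).$$

This event has exponentially small probability by Proposition 2.2. ■

We return to the uncorrected estimator and compare its error with the log-likelihood.

**Proposition 2.4.** *Let $W\subseteq\mathbb T$ be a bounded interval and $W'=\{u\in\mathbb T:\operatorname{dist}(u,W)\le1\}$. For $s>0$ put $\ell_s=\mathbf 1_{W'}\log^+(f/s)$. For every density $f$, every admissible sequence and every $\varepsilon>0$, there is $\gamma>0$ such that, for large $n$,*

$$\mathbb P\left\{J_n(W)>\varepsilon+\frac{6\kappa}n\sum_{i=1}^n\ell_s(X_i)\right\}\le e^{-\gamma n}.$$

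*Proof.* With $F=W\setminus E_\lambda$, we have

$$J_n(W)\le J_n(E_\lambda)+\mu(F)+\frac1n\sum_{i=1}^n\Lambda_{n,F}(X_i).$$

On $W'$ we have $fe^{-\ell_s}\le s$. On $\mathbb T\setminus W'$, (2.1) gives $c\Lambda_{n,F}\le|F|/6$. Proposition 2.1 with $g=1$ then yields

$$\mathbb E\,e^{c\Lambda_{n,F}(X)-\ell_s(X)}\le1+\int\left(e^{c\Lambda_{n,F}}-1\right)fe^{-\ell_s}\le\frac{s|F|}3+e^{|F|/6}.$$

Choose $\lambda$ so large that the right side is at most $e^{c\varepsilon/6}$ and $\mu(F)\le\varepsilon/3$. By independence and Markov's inequality,

$$\mathbb P\left\{\frac1n\sum_{i=1}^n\Lambda_{n,F}(X_i)>\frac\varepsilon3+\frac1{cn}\sum_{i=1}^n\ell_s(X_i)\right\}\le e^{-nc\varepsilon/6}.$$

Proposition 2.2 bounds the probability that $J_n(E_\lambda)>\varepsilon/3$. ■

We can now state the first main result. Call $f$ *stable* for a mode of convergence if $J_n(W)\to0$ in that mode for every admissible sequence and every bounded interval $W\subseteq\mathbb T$. Such intervals may reach the finite endpoints of $\mathbb T$. If $\mathbb T$ is bounded, stability means that $\|\widehat f_n-f\|_1\to0$ for every admissible sequence.

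**Theorem 2.5.** *Let $f$ be a density on $\mathbb T$, and let $W$ range over the bounded subintervals of $\mathbb T$.*

*(i) $f$ is stable in probability if and only if it is stable almost surely, if and only if $\int_Wf\log^+f<\infty$ for all $W$.*

*(ii) $f$ is completely stable if and only if $\int_Wf(\log^+f)^2<\infty$ for all $W$.*

*(iii) $f$ is exponentially stable if and only if, for each $W$, there is $p>1$ with $\int_Wf^p<\infty$.*

*These conditions remain necessary when only kernels with $\kappa=1$ are considered. If the condition in (i) fails, there are kernels $K_{n,x}$, uniform on intervals containing $x$ whose lengths lie between $n^{-1/2}$ and some $\delta_n\to0$, such that*

$$\Gamma_n\to\infty\quad\text{and}\quad\|\widehat f_n/\Gamma_n-f\|_1\to2\qquad\text{almost surely}.\tag{2.3}$$

*Proof. Sufficiency.* Under any of the three conditions, $\mathbb E\ell_s(X)\to0$ as $s\to\infty$. Fix $s$ with $6\kappa\,\mathbb E\ell_s(X)<\varepsilon$. In case (i), the sample mean of the $\ell_s(X_i)$ converges to its expectation almost surely. In case (ii), $\ell_s(X)$ has finite variance, so the convergence is complete by the Hsu–Robbins theorem [12]. In case (iii), $\mathbb Ee^{(p-1)\ell_s(X)}\le1+s^{1-p}\int_{W'}f^p<\infty$ for some $p>1$, so the convergence is exponential by Chernoff's bound. In each case Proposition 2.4 gives the result.

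*Necessity.* We use the Calderón–Zygmund decomposition, as in [20]. Fix $W$, and consider integers $k\ge0$ with $4^k>\mu(W)/|W|$. Let $\mathcal Q_k$ be the family of maximal dyadic subintervals $Q$ of $W$ with $\mu(Q)>4^k|Q|$, and let $\Omega_k$ be their union. The sets $\Omega_k$ decrease, $|\Omega_k|\le4^{-k}$, and $\Omega_k$ contains almost all of $W\cap\{f>4^k\}$.

For $Q\in\mathcal Q_k$, maximality gives $\mu(Q)\le2\cdot4^k|Q|$. Hence

$$|Q\cap\Omega_{k+1}|\le4^{-k-1}\mu(Q)\le|Q|/2.$$

The sets $Q^\circ=Q\setminus\Omega_{k+1}$, over all $k$ and $Q\in\mathcal Q_k$, are pairwise disjoint and satisfy $|Q^\circ|\ge|Q|/2$. With $V=\mathbf 1_W\log_4^+f$, we also have

$$\sum_{k\ge m}\mathbf 1_{\Omega_k}\ge(V-m)_+\qquad\text{almost everywhere}.\tag{2.4}$$

Given a subfamily $\mathcal S_n$ of $\bigcup_k\mathcal Q_k$, define kernels for large $n$ as follows. If $x\in Q^\circ$ with $Q\in\mathcal S_n$, let $K_{n,x}$ be uniform on $Q$. Otherwise let it be uniform on a subinterval of $\mathbb T$ of length $n^{-1/2}$ containing $x$, chosen measurably. Then (1.3) holds with $\kappa=1$, and

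$$\sum_{Q\in\mathcal S_n}\int_{Q^\circ}\widehat f_n\ \ge\ \frac1{2n}\sum_{i=1}^n\psi_n(X_i),\qquad\psi_n=\sum_{Q\in\mathcal S_n}\mathbf 1_Q.\tag{2.5}$$

Suppose first that $\int_Wf\log^+f=\infty$. By (2.4), for each large $m$ there is a finite family $\mathcal R_m\subseteq\bigcup_{k\ge m}\mathcal Q_k$ with $\sum_{Q\in\mathcal R_m}\mu(Q)\ge m$. Take $\mathcal S_n=\mathcal R_{m_n}$, where $m_n\to\infty$ so slowly that this family has at most $n^{1/4}$ members, each of length at least $n^{-1/2}$. All kernel supports then have lengths between $n^{-1/2}$ and $\max(n^{-1/2},4^{-m_n})$. So (1.2) holds and $\Gamma_n$ is finite. Hoeffding's inequality gives

$$\mathbb P\left\{\frac1n\sum_{i=1}^n\psi_n(X_i)<m_n-1\right\}\le e^{-2\sqrt n}.$$

By (2.5), both $J_n(W)$ and $\Gamma_n$ tend to infinity almost surely. Moreover,

$$\int\min(\widehat f_n/\Gamma_n,\,f)\le\mu(\mathbb T\setminus E_\lambda)+\frac{1+J_n(E_\lambda)}{\Gamma_n}.$$

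By Proposition 2.2, and since $\lambda$ is arbitrary, the left side tends to 0 almost surely. This proves (2.3) and the necessity in (i).

For (ii) and (iii), take $\mathcal S_n=\bigcup_{k\ge n}\mathcal Q_k$. Each $x$ lies in at most one set $Q^\circ$, so its kernel has support of length $n^{-1/2}$ for all large $n$. The sequence is therefore admissible. By (2.4) and (2.5), if $V(X_i)>2n$ for some $i\le n$, then almost surely $J_n(W)\ge1/2-\mu(\Omega_n)$. Thus, for large $n$,

$$\mathbb P\{J_n(W)>1/4\}\ \ge\ \mathbb P\Big\{\max_{i\le n}V(X_i)>2n\Big\}\ \ge\ \tfrac12\min\big[1,\ n\,\mathbb P\{V(X)>2n\}\big].$$

If the left side is summable, then $\mathbb EV(X)^2<\infty$. If it is exponentially small, then $V(X)$ has a finite exponential moment. These are the conditions in (ii) and (iii). ■

On an unbounded support, mass may also escape to infinity. Subquadratic growth of the dispersion, together with a weak tail condition on $f$, prevents this.

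**Corollary 2.6.** *Let the kernels be admissible and unimodal with mode $x$. Suppose that $\mathbb E(\mathcal Z_{n,x}-x)^2\le A(1+|x|)^\beta$ for all $n$ and $x$, where $0\le\beta<2$. Put $\ell=\log^+f(X)+\log(1+|X|)$. Then $\|\widehat f_n-f\|_1\to0$ almost surely if $\mathbb E\ell<\infty$, completely if $\mathbb E\ell^2<\infty$, and exponentially if $\mathbb Ee^{t\ell}<\infty$ for some $t>0$.*

*Proof.* Theorem 2.5 handles $\mathbb T\cap[-r,r]$, so it remains to bound the mass of $\widehat f_n$ on $\{|x|>r\}$. Unimodality gives

$$K_{n,x}(u)\,|u-x|^3\le3\,\mathbb E(\mathcal Z_{n,x}-x)^2.\tag{2.6}$$

That mass is therefore at most the sample mean of $\Lambda_n'(X_i)+G_r(X_i)$, where

$$\Lambda_n'(u)=\int_{x\in\mathbb T,\ |x|>r,\ |x-u|\le1}K_{n,x}(u)\,dx,$$

$$G_r(u)=\int_{|x|>r,\ |x-u|>1}\min\left\{\frac1{|x-u|},\frac{3A(1+|x|)^\beta}{|x-u|^3}\right\}dx.$$

Splitting the last integral at $|x-u|=1+|u|$ shows that $G_r(u)\le2\log(1+|u|)+O(1)$, uniformly in $r$. Also $G_r(u)\to0$ as $r\to\infty$.

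The function $\Lambda_n'$ vanishes on $[1-r,r-1]$. Proposition 2.1, with $g=1$ and $E=\mathbb T\cap[j-1,j+2]$, gives $\int_j^{j+1}(e^{c\Lambda_n'}-1)\le1$ for all integers $j$. Put $\ell'_r(u)=\mathbf 1_{\{|u|>r-1\}}\log^+\{(1+u^2)f(u)\}$. Then, uniformly in $n$,

$$\mathbb E\,e^{c\Lambda_n'(X)-\ell_r'(X)}\le1+\int_{|u|>r-1}\frac{e^{c\Lambda_n'(u)}-1}{1+u^2}\,du=1+O(1/r).$$

Fix $\varepsilon>0$ and take $r$ large. By Markov's inequality, outside an event of exponentially small probability, the mass on $\{|x|>r\}$ is at most $\varepsilon$ plus the sample mean of $\ell_r'(X_i)/c+G_r(X_i)$. The variable $\ell_r'(X)/c+G_r(X)$ is bounded by a fixed multiple of $1+\ell$ and tends to 0 as $r\to\infty$, so its expectation tends to 0. The three laws of large numbers used in Theorem 2.5 finish the proof. ■

We now allow the data to choose the kernel at each point. Let

$$0<a_n\le b_n,\qquad b_n\to0,\qquad na_n\to\infty,\tag{2.7}$$

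and write $a=a_n$, $b=b_n$. A *window* with these limits is a family of nonempty sets $\mathcal K_{n,x}$ of unimodal probability densities on $\mathbb T$ such that, for a constant $\kappa$, all large $n$ and all $x\in\mathbb T$:

- **(W1)** each $K\in\mathcal K_{n,x}$ has a majorant as in (1.3), and $K(u)\le\kappa\min(1/a,\ b^2/|u-x|^3)$ for all $u$;
- **(W2)** whenever $a\le h\le b/2$, some $K\in\mathcal K_{n,x}$ satisfies $K\ge1/(\kappa h)$ on $\mathbb T\cap[x-2h,x+2h]$.

The main example is the set of *all* unimodal densities on $\mathbb T$ with mode $x$, height at most $1/a$, and $\int(u-x)^2K(u)\,du\le b^2$. It is a window with $\kappa=4$. Indeed, (W1) follows from (2.6), and the uniform density on $\mathbb T\cap[x-2h,x+2h]$ gives (W2).

Let $\nu$ be the empirical measure of $X_1,\ldots,X_n$. With the usual convention that suprema are measurable, put

$$S_n(x)=\sup_{K\in\mathcal K_{n,x}}\left|\int K\,d\nu-f(x)\right|,\qquad R_n=\int_{\mathbb T}S_n(x)\,dx.$$

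Since the supremum is inside the integral, $R_n$ is the worst $L^1$ error when $K$ is selected from the window as a function of $x$ and of the sample. We shall compare it with the *entropy gap*

$$\Delta_n(f)=\int f(x)\log^+\frac{b\,\{1+n\mu[x-a,x+a]\}}{a\,\{1+n\mu[x-b,x+b]\}}\,dx.\tag{2.8}$$

First we check that the selection does no harm at a fixed point.

**Proposition 2.7.** *For every density and every window, $\mathbb ES_n(x)\to0$ for almost every $x\in\mathbb T$.*

*Proof.* Let $x$ be a Lebesgue point of $f$. By (W1), every $K\in\mathcal K_{n,x}$ has mass at most $\kappa b^2/\delta^2$ outside $[x-\delta,x+\delta]$. So (2.2) shows that $\int Kf\to f(x)$ uniformly in $K$.

Let $D(r)$ be the supremum of $|(\nu-\mu)(I)|$ over the subintervals $I$ of $[x-r,x+r]$. Condition on the number of observations in $[x-r,x+r]$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality [17]. This gives

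$$\mathbb ED(r)\le C\left(\mu[x-r,x+r]/n\right)^{1/2}\le C\{2rMf(x)/n\}^{1/2}$$

with an absolute constant $C$. Summing over $r=2^ja$, $j\ge1$, we find that $D^*=\sup_{r\ge a}D(r)/r$ satisfies $\mathbb ED^*\le C'\{Mf(x)/(na)\}^{1/2}\to0$.

The level set $\{K>t\}$ is an interval contained in the level set $I(x,t)$ of the majorant, and it is empty for $t\ge\kappa/a$. Hence, for all $K\in\mathcal K_{n,x}$,

$$\left|\int K\,d(\nu-\mu)\right|\le D^*\int_0^{\kappa/a}\max\{a,|I(x,t)|\}\,dt\le2\kappa D^*.\qquad■$$

The next proposition is a two-scale form of the direct and reverse maximal inequalities used in [20]. Put

$$\nu_h(x)=\frac{\nu[x-h,x+h]}{2h},\qquad H(x)=\sup_{K\in\mathcal K_{n,x}}\int K\,d\nu,\qquad\widehat\Delta_n(L)=\int\log^+\frac{\nu_a}{L\nu_b}\,d\nu.$$

Also put $\omega_b(z)=\min(1/b,\ b^2/|z|^3)$, so that $\int\omega_b=3$.

**Proposition 2.8.** *For every window, all large $n$ and every sample in $\mathbb T$,*

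$$\int_{\mathbb T}(H-97\kappa\,\omega_b*\nu)_+\le16\kappa\,\widehat\Delta_n(1),\tag{2.9}$$

$$\widehat\Delta_n(2\kappa)\le2\kappa\int_{\mathbb T}(H-\nu_{b/2})_+.\tag{2.10}$$

*Proof.* Let $\nu^*=\sup_{a\le h\le b}\nu_h$. For $K\in\mathcal K_{n,x}$, (W1) gives

$$\int K\,d\nu\le\int_0^{\kappa/a}\nu\big(I(x,t)\cap[x-b,x+b]\big)\,dt+\kappa\,\omega_b*\nu(x).$$

The integrand is at most $2\max\{a,|I(x,t)|\}\,\nu^*(x)$, so $H\le4\kappa\nu^*+\kappa\,\omega_b*\nu$. Since $\nu_{2b}\le2\,\omega_b*\nu$, (2.9) will follow from

$$\int(\nu^*-12\nu_{2b})_+\le4\widehat\Delta_n(1).\tag{2.11}$$

Fix $t>0$ and put $A_t=\{\nu_b\le t/6<\nu_a\}$. Suppose that $12\nu_{2b}(x)\le t<\nu^*(x)$. Then $\nu(B)>2ht$ for some $B=[x-h,x+h]$ with $a\le h\le b$. Every $u\in B$ satisfies $\nu_b(u)\le2\nu_{2b}(x)\le t/6$.

Cover $B$ by at most $3h/a$ intervals of length $a$. If one of them contains a point where $\nu_a\le t/6$, its $\nu$-mass is at most $at/3$. Such points therefore carry mass at most $ht$ in $B$, and $\nu(B\cap A_t)>ht$. Thus $M(\nu|_{A_t})(x)>t/2$. By the Hardy–Littlewood inequality,

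$$|\{12\nu_{2b}\le t<\nu^*\}|\le4\nu(A_t)/t.$$

Integration over $t>0$ gives (2.11).

For (2.10), take $n$ so large that $b\le|\mathbb T|$, and put $A_t'=\{2\kappa\nu_b\le t<\nu_a\}$. Let $u\in A_t'$ be a sample point, and let $h=\inf\{r\ge a:\nu_r(u)\le t\}$. The map $r\mapsto\nu[u-r,u+r]$ is nondecreasing and right-continuous, so $\nu_h(u)=t$. Also $h\le b$, whence $2ht\le2b\nu_b(u)\le bt/\kappa$ and $h\le b/2$.

The interval $B_u=\mathbb T\cap[u-h,u+h]$ has length at least $h$, so $\nu(B_u)=2ht\le2t|B_u|$. For $x\in B_u$, (W2) gives $H(x)\ge2t/\kappa$, while $\nu_{b/2}(x)\le2\nu_b(u)\le t/\kappa$.

Choose a minimal subfamily of the intervals $B_u$ covering the sample points in $A_t'$. No point belongs to more than two of its members. Therefore

$$\nu(A_t')/t\le4\,\big|\{x\in\mathbb T:\ \nu_{b/2}(x)\le2t/\kappa\le H(x)\}\big|.$$

Integration over $t>0$ gives (2.10). ■

Here is the second main result. It is global, and it places no assumption on the density.

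**Theorem 2.9.** *For every interval $\mathbb T$, every density $f$ on $\mathbb T$ and every window with limits (2.7), we have $R_n-\mathbb ER_n\to0$ completely, and*

$$\frac{\Delta_n(f)}{2\kappa}-o(1)\ \le\ \mathbb ER_n\ \le\ 16\kappa\,\Delta_n(f)+o(1).$$

*In particular, $R_n\to0$ in probability, almost surely or completely if and only if $\Delta_n(f)\to0$.*

*Proof.* By (2.1) and (W1), changing one observation changes $R_n$ by at most

$$\frac{2\kappa}n\int\min\left(\frac1a,\frac1{|z|},\frac{b^2}{|z|^3}\right)dz=\frac{2\kappa}n\left(3+2\log\frac ba\right)=O\left(\frac{\log n}n\right).$$

McDiarmid's inequality [18] bounds $\mathbb P(|R_n-\mathbb ER_n|>\varepsilon)$ by $2\exp(-\gamma n\varepsilon^2/\log^2n)$ for some $\gamma>0$. This is summable.

We next show that, for each fixed $L\ge1$,

$$\mathbb E\widehat\Delta_n(L)=\Delta_n(f)+o(1).\tag{2.12}$$

Let $\rho_n$ be the ratio in (2.8), evaluated at $X_1$. For $h\in\{a,b\}$, put $p_h=\mu[X_1-h,X_1+h]$. Lebesgue's differentiation theorem and (2.7) give $np_h\to\infty$ and $\rho_n\to1$ almost surely.

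Given $X_1$, the number $N_h$ of other observations within distance $h$ of $X_1$ is binomial with parameters $n-1$ and $p_h$. Put $\zeta_h=\log\{(1+N_h)/(1+np_h)\}$. Then $\zeta_h\to0$ in probability and $\mathbb Ee^{\zeta_h}\le1$. Moreover $\mathbb Ee^{-\zeta_h}\le2$, because

$$\mathbb E\{(1+N_h)^{-1}\mid X_1\}\le\min\{1,\ 1/(np_h)\}.$$

Hence $\mathbb E|\zeta_h|\to0$ by uniform integrability. Since $\nu_a(X_1)/\nu_b(X_1)=\rho_ne^{\zeta_a-\zeta_b}$, exchangeability gives $\mathbb E\widehat\Delta_n(L)=\mathbb E\log^+(\rho_n/L)+o(1)$. Finally,

$$\Delta_n(f)-\mathbb E\log^+(\rho_n/L)=\mathbb E\min(\log^+\rho_n,\ \log L)\to0$$

by bounded convergence. This proves (2.12).

By Devroye's theorem, $\mathbb E\|\nu_{b/2}-f\|_1\to0$ and $\mathbb E\|\omega_b*\nu-3f\|_1\to0$. As $|H-f|\le S_n$, (2.10) gives

$$\widehat\Delta_n(2\kappa)\le2\kappa\left(R_n+\|\nu_{b/2}-f\|_1\right),$$

and the lower bound follows from (2.12). As $S_n\le f+H$, we also have

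$$S_n\le\min\{S_n,\ (1+291\kappa)f\}+97\kappa\,|\omega_b*\nu-3f|+(H-97\kappa\,\omega_b*\nu)_+.$$

Integrate and take expectations. The first term tends to 0 by Proposition 2.7 and dominated convergence, and the second by Devroye's theorem. The third is at most $16\kappa\Delta_n(f)+o(1)$ by (2.9) and (2.12). ■

The criterion simplifies if one asks for consistency at all densities, or in all windows.

**Corollary 2.10.** *(i) For a given window, $R_n\to0$ almost surely for every density on $\mathbb T$ if and only if $b_n/a_n$ is bounded.*

*(ii) Suppose that $\mathbb E\log(1+|X|)<\infty$. Then $R_n\to0$ almost surely for every window if and only if $\int f\log^+f<\infty$.*

*Proof.* Recall that $\Delta_n(f)=\mathbb E\log^+\rho_n$, where $\rho_n\le b_n/a_n$ and $\rho_n\to1$ almost surely.

(i) Sufficiency follows by bounded convergence. Conversely, suppose that $b_n/a_n$ is unbounded. Choose disjoint intervals $(x_k-r_k,x_k+r_k)\subseteq\mathbb T$, $k\ge1$. Then choose increasing $n_k$ with $2b_{n_k}<r_k$ and $\log(b_{n_k}/a_{n_k})\ge4^k$. Let $f$ spread mass $2^{-k}$ uniformly on $[x_k,x_k+a_{n_k}]$. When $X_1$ is in this interval, $\rho_{n_k}=b_{n_k}/a_{n_k}$. Hence $\Delta_{n_k}(f)\ge2^k$.

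(ii) Put $f_h(x)=\mu[x-h,x+h]/(2h)$ and $w(x)=1/(1+x^2)$. For large $n$ we have $\rho_n\le(1+f_a)/f_b$, all functions being evaluated at $X_1$. Therefore

$$\log^+\rho_n\le\log(1+f)+\log(1/w)+\log^+(f_a/f)+\log^+(w/f_b).$$

If $\int f\log^+f<\infty$, the first two terms are fixed integrable variables. For the third, $\mathbb E(f_a/f)\le1$. For the fourth, partition $\mathbb R$ into intervals $Q$ of length $b$. Since $f_b\ge\mu(Q)/(2b)$ on $Q$,

$$\mathbb E(w/f_b)\le2b\sum_Q\sup_Qw=O(1).$$

Thus $\log^+\rho_n$ is uniformly integrable, and $\Delta_n(f)\to0$.

If instead $\int f\log^+f=\infty$, take $a_n=n^{-1/2}$. For fixed $b$, the ratio in (2.8) tends $\mu$-almost everywhere to $f/f_b\ge2bf$. By Fatou's lemma, the integral in (2.8) tends to infinity. Hence $\Delta_n(f)\to\infty$ if $b_n\to0$ slowly enough. ■

**Remark 2.11.** (i) The counterexamples in Theorem 2.5 do not rely on uniform kernels. Suppose that $\mathbb T=(0,\infty)$ and $W$ is compact. For $Q\subseteq W$ and $x\in Q$, the lognormal kernel with mode $x$ and bandwidth $|Q|$ is at least $c_W/|Q|$ on $Q$, for some $c_W>0$. Using it in place of the uniform kernel, with bandwidth $n^{-1/2}$ at the remaining points, changes only the constant in (2.5).

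(ii) The restriction $\beta<2$ in Corollary 2.6 is sharp. On $\mathbb T=(0,\infty)$ and for $0<h<1$, let

$$K_{x,h}=\frac{1-h}h\,\mathbf 1_{[x,x+h]}+\frac h{2x+1}\,\mathbf 1_{(0,2x+1]}.$$

This associated kernel has mode $x$, total variation at most $2/h$, and second moment about $x$ at most $(1+x)^2$. It is admissible when $h_n\to0$ and $nh_n\to\infty$. Yet $\Gamma_n=\infty$ for every sample. In particular, [15, Theorem 2.6] needs an additional hypothesis on an unbounded support.

Four observations describe the scope of the results.

**[A]** Condition (1.3) cannot be dropped from Theorem 2.3. Let $f$ be uniform on a closed nowhere dense subset of $\mathbb T=[0,1]$ of positive measure. If $\delta_n\to0$ slowly enough, every $x$ is within $\delta_n$ of a subinterval of length $n^{-1/2}$ that avoids this set. The uniform kernels on these intervals satisfy (1.2), but $\widehat f_n\equiv0$ almost surely.

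**[B]** If $K_{n,x}\le n$ for all $x$ in a bounded interval $W$, then $\Lambda_{n,W}=O(\log n)$ by (2.1). McDiarmid's inequality then shows that weak and complete consistency on $W$ coincide. The gap between parts (i) and (ii) of Theorem 2.5 therefore comes from kernels whose height is not controlled uniformly in $x$.

**[C]** The entropy gap detects heavy tails as well as high peaks. Take the smooth bounded density $f(x)=1/(x\log^2x)$ on $(e,\infty)$. Restricting (2.8) to $x>n$ gives $\Delta_n(f)\ge\log\{b_n/(2a_n)\}/\log n$ for large $n$. So $R_n$ does not tend to 0 when $b_n/a_n$ grows like a power of $n$.

**[D]** Theorems 2.5 and 2.9 characterize consistency of a whole class of estimators. A particular member may be consistent for more densities, as classical kernels are. For an individual admissible sequence, Theorem 2.3 reduces the question to whether $\Gamma_n\to1$. Rates of convergence and multivariate kernels are not treated here.

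## 3 Applications to lognormal kernel estimators

Let $\mathbb T=(0,\infty)$. Write $\varphi$ for the standard normal density and $\varphi_h=h^{-1}\varphi(\cdot/h)$. For $\tau\in\{1,0,-1/2\}$, consider

$$LN^{\tau}_{x,h}(u)=\frac1u\,\varphi_h\left(\log u-\log x-\tau h^2\right),\qquad u>0.$$

The target $x$ is respectively the mode, the median and the mean of this density. The case $\tau=1$ is the mode-dispersion kernel. The case $\tau=0$ is the kernel of Jin and Kawczak [13], up to the parametrization of the bandwidth. The case $\tau=-1/2$ is the interior part of the modified kernel in [15], used here on the whole half-line.

Let $\widehat f^{\,\tau}_{n,h}$ be the corresponding estimator. The worst $L^1$ error over all local, data-driven bandwidths with values in $[a_n,b_n]$ is

$$R_n^\tau=\int_0^\infty\sup_{a_n\le h\le b_n}\left|\widehat f^{\,\tau}_{n,h}(x)-f(x)\right|dx.$$

It bounds, in particular, the error of any pointwise Lepski or local Bayesian rule with values in that interval. Let $g(y)=e^yf(e^y)$ be the density of $\log X$.

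**Theorem 3.1.** *Let $f$ be any density on $(0,\infty)$, let $0<a_n\le b_n$ be any sequences, and let $\tau\in\{1,0,-1/2\}$. The following are equivalent:*

*(i) $R_n^\tau\to0$ in probability;*

*(ii) $R_n^\tau\to0$ completely;*

*(iii) $b_n\to0$, $na_n\to\infty$ and $\Delta_n(g)\to0$, where (2.8) is computed for the law of $\log X$.*

*Proof.* Completing the square gives

$$e^y\,\widehat f^{\,\tau}_{n,h}(e^y)=\frac{m_h}n\sum_{i=1}^n\varphi_h\left(\log X_i-y+(1-\tau)h^2\right),\qquad m_h=e^{(1-2\tau)h^2/2}.\tag{3.1}$$

The substitution $x=e^y$ preserves $L^1$ errors, and $\widehat f^{\,\tau}_{n,h}$ has total mass $m_h$.

Assume (i). Since $R_n^\tau\ge|m_{b_n}-1|$ and $\tau\ne1/2$, we get $b_n\to0$. The $L^1$ distance between $m_h\varphi_h(\cdot+(1-\tau)h^2)$ and $\varphi_h$ tends to 0 with $h$. The Gaussian kernel estimator of $g$ with bandwidth $a_n$ is therefore weakly consistent, and Devroye's theorem gives $na_n\to\infty$. We may thus assume (2.7) in the rest of the proof.

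Consider the densities $K(v)=\varphi_h(v-y+(1-\tau)h^2)$ on $\mathbb R$, for $a_n\le h\le b_n$. When $b_n\le1/2$, the shift $(1-\tau)h^2$ lies in $[0,h]$. Hence

$$K(v)\le h^{-1}\varphi\{(|v-y|/h-1)_+\}.$$

This majorant is unimodal about $y$ and has integral less than 2. It is bounded by a constant multiple of $\min(1/h,\ h^2/|v-y|^3)$, which gives (W1). Also $K\ge\varphi(3)/h$ on $[y-2h,y+2h]$, which gives (W2). So these densities form a window.

Let $R_n$ be the worst error of this window for the density $g$. Since $m_h\to1$ uniformly on $[a_n,b_n]$, (3.1) yields

$$R_n^\tau\le2R_n+o(1)\qquad\text{and}\qquad R_n\le2R_n^\tau+o(1),$$

with nonrandom remainders. Theorem 2.9 completes the proof. ■

Combining Theorem 3.1 with the evaluations of the entropy gap in the proof of Corollary 2.10, applied to $g$, gives the following result.

**Corollary 3.2.** *Let $\tau\in\{1,0,-1/2\}$.*

*(i) $R_n^\tau\to0$ almost surely for every density on $(0,\infty)$ if and only if $b_n\to0$, $na_n\to\infty$ and $b_n/a_n$ is bounded.*

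*(ii) Suppose that $\mathbb E\log(1+|\log X|)<\infty$. Then $R_n^\tau\to0$ almost surely for all sequences satisfying (2.7) if and only if*

$$\int_0^\infty f(x)\log^+\{xf(x)\}\,dx<\infty.$$

Both conditions in (ii) hold for every gamma, Weibull, lognormal and Pareto density, including those with a pole at the origin. For these densities, every local selection rule confined to a range satisfying (2.7) is strongly consistent on the whole half-line.

For a nonrandom global bandwidth, $a_n=b_n=h_n$ and the entropy gap vanishes. Theorem 3.1 then reduces to Devroye's conditions $h_n\to0$ and $nh_n\to\infty$, whereas the exponent $r_1=2$ in [15] leads to $nh_n^4\to\infty$. The condition $\Delta_n(g)\to0$ is exactly what must be added when the data may choose the bandwidth locally.
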